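# Sharp limits for empirical dynamics of higher order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical differential equation of Müller and Yao splits the derivative of a Gaussian process into a linear part and a drift. A smooth Gaussian process whose derivatives at each time are linearly independent satisfies such an equation of every order $m$, with a drift variance function $V_m$. We determine how much the coefficients and drift variances of these equations reveal about the process. In the class defined by $\int V_m/V_{m-1}\le A_m$, where $V_0$ is the variance function, the $V_m$ determine the covariance of every member if and only if $\sum 1/A_m=\infty$. For stationary processes, Carleman's weaker condition $\sum A_m^{-1/2}=\infty$ is known to suffice. At each finite order we bound the worst-case errors of forecasting and of recovering the correlation function from both sides. The bounds match up to a constant factor and a constant rescaling of the $A_m$. They extend to $L^p$ constraints on $(V_m/V_{m-1})^{1/2}$ for $p>1$, and for $p=1$ we find the worst-case forecast error exactly. As an application, we obtain a sharp condition for identifying covariances in these classes when each subject is followed only briefly.

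## 1. Introduction

Longitudinal studies are often used to learn how the current state of a subject governs its further development. For a differentiable Gaussian process $X$ with mean $\mu$, Müller and Yao (2010) derived the equation

$$X'(t)-\mu'(t)=\beta(t)\{X(t)-\mu(t)\}+Z(t), \tag{1}$$

in which the drift $Z(t)$ is independent of $X(t)$, and estimated its components from sparse data. Where the drift variance is small, they proposed dropping $Z$ and using the deterministic equation for short-term prediction. They also noted that equations of higher order exist, but set these aside because high derivatives are hard to estimate.

Later work has treated nonlinear versions of (1) [Verzelen, Tao and Müller (2012)] and Itô equations [Mohammadi, Santoro and Panaretos (2021), Zhou and Müller (2023)]. The coefficients of a well-posed Itô equation, together with an initial distribution, determine the law of the process. The same is not true of $\beta$ and the drift variance in (1), since the drift is serially correlated. We ask how far raising the order can close this gap, when all coefficient functions and drift variance functions are known exactly.

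The closest earlier results concern two special cases. For stationary processes the question is the Hamburger moment problem, for which Carleman's criterion gives uniqueness [Carleman (1926), Akhiezer (1965)]. The associated chain of equations appears in statistical mechanics [Mori (1965), Parker et al. (2019)], and its truncation is the Lanczos method [Hochbruck and Lubich (1997)]. For processes of finite rank the question is answered by Frenet's theorem that curvatures determine a curve; see Gutkin (2010) for a formulation through norms of derivatives. Quasi-analyticity of the covariance also gives uniqueness, but it constrains all time derivatives of the drift variances.

We constrain only the sizes of the ratios of consecutive drift variances, and show that the worst case is governed by a pure birth process. The equations determine every member of a class exactly when the birth process does not explode. At finite orders, the errors are described by the Chernoff bound for its passage times. The lower bounds come from processes in which a random effect passes to ever higher derivatives and disappears from all of them in finite time.

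Section 2 introduces the equations and three measures of their accuracy. The main results are in Section 3, followed by an application to short follow-up in Section 4 and a discussion in Section 5. Preliminary formulas, the construction, auxiliary inequalities and the remaining proofs are in Appendices A.1–A.4.

## 2. Empirical dynamics of higher order

### 2.1. Equations and drift variances

Let $X$ be a centered Gaussian process on $[0,1]$, with covariance $G$ and correlation function $\rho$. We call $X$ *regular* if $G\in C^\infty([0,1]^2)$ and the mean square derivatives $X(t),X'(t),X''(t),\ldots$ are linearly independent at each $t$. Regressing the $m$th derivative on the preceding ones gives

$$X^{(m)}(t)=\sum_{j<m}\beta_{mj}(t)X^{(j)}(t)+Z_m(t), \tag{2}$$

where $Z_m(t)$ is independent of $X(t),\ldots,X^{(m-1)}(t)$. Set $Z_0=X$, $\kappa_0=0$ and

$$V_m(t)=\operatorname{var}Z_m(t),\qquad U_m=Z_m/V_m^{1/2},\qquad \kappa_m=(V_m/V_{m-1})^{1/2}\quad(m\ge1).$$

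The first two parts of the following lemma are versions of classical facts of Frenet and Favard. The third is an integral-geometric formula in the spirit of Edelman and Kostlan (1995).

**Lemma 1.** *(a) For a regular process, the $U_m(t)$ are independent standard normal variables at each $t$, and*

$$U_m'=\kappa_{m+1}U_{m+1}-\kappa_mU_{m-1}. \tag{3}$$

*The coefficients $\beta_{mj}$ are determined by $V_0,\ldots,V_{m-1}$.*

*(b) Every sequence $V_0,V_1,\ldots$ of positive $C^\infty$ functions belongs to some regular process.*

*(c) The expected number of sign changes of the Wronskian of $m$ independent copies of a regular process is $N_m=\pi^{-1}\int_0^1\kappa_m$.*

Thus $V_0,\ldots,V_M$ specify the coefficients and drift variances of the first $M$ equations. The number $N_1$ is the expected number of times a trajectory crosses the mean.

### 2.2. Measures of accuracy

The relative error of the best forecast from a state of order $M$ is

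$$e_M(s,t)=\operatorname{var}\{X(t)\mid X^{(j)}(s),\ j<M\}/V_0(t),\qquad 1\le M\le\infty .$$

For finite $M$, let $x_M(\cdot\mid s)$ solve (2) with $m=M$, with the drift omitted and with initial values $X^{(j)}(s)$, $j<M$. For $M=1$ this is the deterministic approximation of Müller and Yao (2010). Its relative error is

$$d_M(s,t)=E\{X(t)-x_M(t\mid s)\}^2/V_0(t)\ \ge\ e_M(s,t).$$

For a class of regular processes, let $e_M^*$ and $d_M^*$ be the suprema of these errors over the class and over $s,t$. The third measure is

$$\Delta_M^*=\sup|\rho(s,t)-\tilde\rho(s,t)|,$$

where the supremum is over $s,t$ and all pairs of members that share $V_m$ for $m\le M$. In particular, $\Delta_\infty^*=0$ means that the equations of all orders determine every member.

### 2.3. Interpretations

For a stationary process, the $\kappa_m$ are constants, namely the recurrence coefficients of the orthonormal polynomials of the spectral measure. Carleman's criterion is then $\sum1/\kappa_m=\infty$. The correlation functions $\exp\{-(s-t)^2/2\}$ and $\operatorname{sech}(s-t)$ have $\kappa_m^2=m$ and $\kappa_m^2=m^2$, respectively, so both satisfy it.

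Multiplying $X$ by a smooth positive function changes neither the $\kappa_m$ nor the three measures. It does change the coefficient of determination $R^2=1-V_1/\operatorname{var}X'$. If $X$ has unit variance, then $e^{-bt}X(t)$ has $R^2=b^2/(b^2+\kappa_1^2)$. The lower bounds of Section 3 therefore persist if $R^2$ is required to exceed any fixed threshold below 1 at all times.

## 3. Lower and upper bounds

We begin with the example behind all of the lower bounds. Choose $0\le t_0<t_1<\cdots\uparrow1/3$ and smooth pulses $k_m\ge0$ with support in $(t_{m-1},t_m)$. Suppose that

$$\theta_m=\int k_m\in(0,\pi/2],\qquad w=\prod_{m\ge1}\sin\theta_m>0 .$$

For constants $0<\epsilon_m\le\epsilon<w$, let

$$\kappa_m(t)=k_m(t)+k_m(1-t)+\epsilon_m. \tag{4}$$

**Theorem 1.** *There are regular processes $X_r$, $-1\le r\le1$, with unit variance and with $\kappa_m$ given by (4), that have a common law on $[0,2/3]$ and a common law on $[1/3,1]$, and satisfy*

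$$\rho_1(0,1)-\rho_{-1}(0,1)\ge2(w-\epsilon)^2,\qquad \operatorname{var}\{X_0(1)\mid X_0(s),\ s\le2/3\}\ge(w-\epsilon)^2 .$$

*If the term $k_m(t)$ is omitted from (4), the second inequality holds for every regular process with unit variance and the resulting $\kappa_m$.*

With $\theta_m=\pi/2$, the same equations of all orders are compatible with endpoint correlations close to $+1$ and close to $-1$. Yet at any fixed time at most one $\kappa_m(t)$ exceeds $\epsilon_m$, and the $\epsilon_m$ may decay arbitrarily fast. Carleman's criterion is therefore insufficient when imposed at each time separately.

To state the correct condition, let $1<p\le\infty$ and $1/p+1/q=1$. For positive numbers $A_m$, consider the class of regular processes with

$$\|\kappa_m\|_{L^p[0,1]}^q\le A_m,\qquad m\le M. \tag{5}$$

For $p=2$ this reads $\int V_m/V_{m-1}\le A_m$. Define

$$P_M(\lambda)=\prod_{m\le M}(1+\lambda/A_m)^{-1},\qquad \Psi_M(x)=\inf_{\lambda\ge0}e^{\lambda x}P_M(\lambda).$$

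This is the Chernoff bound for the probability that a pure birth process with rates $A_1,A_2,\ldots$ makes $M$ jumps by time $x$. Multiplying $x$ by a constant is equivalent to multiplying all $A_m$ by that constant.

**Theorem 2.** *Let $x_q=1/(4e\pi^q)$. For the class (5) and every finite $M$,*

$$\Psi_M(x_q)^{2/q}\le e_M^*\le d_M^*\le103\,\Psi_M(3)^{2/q},$$

$$2\,\Psi_M(x_q)^{2/q}\le\Delta_M^*\le22\,\Psi_M(3)^{2/q}.$$

*The bounds for $e_M^*$ and $\Delta_M^*$ also hold for $M=\infty$.*

By Theorem 1, the lower bound for forecasting applies even when the law of the process is known and the trajectory is observed on all of $[0,2/3]$. In the worst case, and up to the constants shown, this additional information does not improve on the deterministic equation.

**Corollary 1.** *(a) For the class (5) with $M=\infty$,*

$$\Delta_\infty^*=0\iff e_\infty^*=0\iff\sum_m1/A_m=\infty .$$

*(b) Let $p=2$ and $A_m=Am^\gamma$, where $A>0$ and $\gamma\ge0$. As $M\to\infty$, each of $e_M^*$, $d_M^*$ and $\Delta_M^*$*

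- *equals $\exp\{-(1-\gamma)M\log M+O(M)\}$ if $\gamma<1$;*
- *lies between $e^{-CM}$ and $e^{-cM}$ for some $C,c>0$ if $\gamma=1$;*
- *stays bounded away from zero if $\gamma>1$.*

The condition in (a) is the nonexplosion criterion for the birth process [Feller (1968), Chapter XVII]. For $p=\infty$ it extends Carleman's criterion to nonstationary processes. For $p=2$, stationary members are determined whenever $\gamma\le2$, but the threshold for the whole class is $\gamma=1$. Hence a regular process is determined if its integrated drift ratios are at most those of the squared exponential correlation. It need not be determined if they are only bounded by those of the hyperbolic secant.

The case $p=1$ is invariant under changes of the time scale and has a more explicit answer. Write $S(x)=\sin^2\{\pi\min(x,1)/2\}$.

**Theorem 3.** *Let $1\le M\le\infty$ and $\nu_m>0$. For the class of regular processes with $N_m\le\nu_m$, $m\le M$,*

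$$e_M^*=\prod_{m\le M}S(2\nu_m),\qquad 2\prod_{m\le M}S(\nu_m)\le\Delta_M^*\le\pi^2\prod_{m\le M}S(\nu_m),$$

*and $d_M^*\le7e_M^*$ for finite $M$. In particular,*

$$e_\infty^*=0\iff\sum_m(1/2-\nu_m)_+^2=\infty,\qquad \Delta_\infty^*=0\iff\sum_m(1-\nu_m)_+^2=\infty .$$

The critical expected number of Wronskian sign changes is thus one half for forecasting and one for identification. The factor of two arises because a loss of identification requires one random effect to disappear and another to appear afterward. The next result shows that this is the only possible mechanism. It is an infinitesimal counterpart of the uniqueness criterion for covariance completion of Waghmare and Panaretos (2022).

**Proposition 1.** *A sequence $(V_m)$ belongs to two regular processes with different covariances if and only if some regular process with these $V_m$ has $e_\infty(\tau,s)>0$ and $e_\infty(\tau,t)>0$ for some $s<\tau<t$.*

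## 4. Application to studies with short follow-up

Consider measurements $Y_{ij}=\mu(T_{ij})+X_i(T_{ij})+\varepsilon_{ij}$ on $n$ independent subjects. The mean $\mu$ is continuous, the errors are i.i.d. with mean zero and finite variance, and times, trajectories and errors are mutually independent. Suppose each subject is followed for a period of length at most $\delta$. Two measurements per subject identify $G$ on the band $|s-t|<\delta$, provided the pairs of times have a positive density there.

Known conditions for recovering $G$ outside the band include finite rank with analytic eigenfunctions [Descary and Panaretos (2019)] and exact linear predictability [Delaigle et al. (2021), Waghmare and Panaretos (2022)]. Section 3 gives a condition on the drift variances alone.

**Corollary 2.** *(a) Let $\delta>0$ and let $X$ be regular. Suppose that $\sum\|\kappa_m\|_p^{-q}=\infty$ for some $1<p\le\infty$, or that $\sum(1-N_m)_+^2=\infty$. Then $G$ is the only nonnegative definite kernel on $[0,1]^2$ with its values on the band. Nonnegative definite kernels that converge to $G$ uniformly on the band converge uniformly on $[0,1]^2$.*

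*(b) Suppose that $\sum1/A_m<\infty$ and $\delta\le1/3$. The class (5) with $M=\infty$ contains two processes of unit variance such that, for every $n$ and every estimator $\hat G$, at least one of them satisfies*

$$P\{|\hat G(0,1)-G(0,1)|\ge c_0\}\ge1/2,\qquad c_0=\tfrac12\Psi_\infty(x_q)^{2/q}>0 .$$

By Lemma 1(b), part (a) covers a family with infinitely many free functions $\kappa_m$. Its members need not be quasi-analytic. For example, $\kappa_1(t)^2=\rho^{(1,1)}(t,t)$ may be constant on one subinterval and vary elsewhere.

## 5. Discussion

Within the classes (5), raising the order of the empirical equation removes all uncertainty about the covariance precisely when $\sum1/A_m=\infty$. The reconstruction is explicit. Let $O_M(t,s)$ be the orthogonal propagator of the first $M$ equations in (3), with $U_M$ replaced by zero. The proofs show that $O_M(t,s)_{00}$ approximates $\rho(s,t)$ within the upper bounds given for $\Delta_M^*$. By variation of constants, replacing $\kappa_m$ with estimates $\hat\kappa_m$ adds an error of at most $\sum_{m<M}\int|\hat\kappa_m-\kappa_m|$.

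We do not obtain sampling rates for this reconstruction, which would require control of the errors in estimating high derivatives. The best constants in Theorem 2, and the exact value of $\Delta_M^*$ in Theorem 3, also remain undetermined.

## Appendix

### A.1. Details for the preliminary formulas

**Proof of Lemma 1.** (a) Gram–Schmidt orthogonalization expresses $U_m$ through $X,\ldots,X^{(m)}$, with smooth coefficients and leading coefficient $V_m^{-1/2}$. Thus $U_m'$ lies in the span of $U_0,\ldots,U_{m+1}$, with coefficient $\kappa_{m+1}$ on $U_{m+1}$. Differentiating the orthonormality relations shows that the matrix $\operatorname{cov}(U_m',U_j)$ is skew-symmetric, which gives (3).

Define differential operators by $L_0x=V_0^{-1/2}x$ and

$$\kappa_{m+1}L_{m+1}x=(L_mx)'+\kappa_mL_{m-1}x.$$

Then $U_m=L_mX$, and (2) reads $V_m^{1/2}L_mX=Z_m$. The operator $V_m^{1/2}L_m$ involves only $V_0,\ldots,V_{m-1}$, which proves (a).

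We record two consequences. Repeated differentiation of $X=V_0^{1/2}U_0$ gives

$$X^{(m)}=\sum_{j\le m}c_{mj}U_j,\qquad c_{mm}=V_m^{1/2}, \tag{6}$$

with smooth $c_{mj}$ determined by $V_0,\ldots,V_m$. Also, the deterministic equation is $L_Mx=0$, so $(L_mx)_{m<M}$ evolves according to $O_M$. Therefore

$$x_M(t\mid s)=V_0(t)^{1/2}\sum_{m<M}O_M(s,t)_{m0}\,U_m(s). \tag{7}$$

(b) Let $\zeta$ be a standard normal vector in $\mathbb R^n$, and let $G_n$ be the covariance of $V_0(t)^{1/2}\{O_n(t,0)\zeta\}_0$. This process satisfies (6) for $m<n$, with $U(t)=O_n(t,0)\zeta$. For $n>\max(j,k)$, the derivatives $G_n^{(j,k)}$ are therefore uniformly bounded, and their diagonal values do not depend on $n$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^\infty$. The limit is nonnegative definite and has the diagonal derivatives prescribed by (6). It is thus the covariance of a regular process with the given $V_m$.

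(c) The Wronskian has the sign of the determinant $D(t)$ whose rows are the $m$ copies of $(U_0(t),\ldots,U_{m-1}(t))$. Consider the spans of these variables at $t$ and at $t+h$. By (3), one of their principal angles $\varphi_i$ is $h\kappa_m(t)+O(h^2)$ and the others are $O(h^2)$, uniformly in $t$.

For small $h$ the cross-covariance matrix has positive determinant. Passing to principal bases therefore gives, up to a common sign,

$$D(t)=\det(g_i)_{i\le m},\qquad D(t+h)=\det(g_i\cos\varphi_i+\tilde g_i\sin\varphi_i)_{i\le m},$$

with independent standard normal columns $g_i,\tilde g_i$. Rotate the columns one at a time. The determinant is linear in each column, so step $i$ changes its sign with probability $\varphi_i/\pi$. Hence

$$P\{D(t)D(t+h)<0\}=h\kappa_m(t)/\pi+O(h^2).$$

Summing over dyadic partitions and using monotone convergence proves (c). ∎

### A.2. Construction of the examples

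Moving a state along a finite chain by successive rotations is a standard device in quantum control [see, e.g., Khaneja and Glaser (2002)]. We use infinitely many rotations in finite time.

**Proof of Theorem 1.** Consider the deterministic system

$$u_m'=\kappa_{m+1}u_{m+1}-\kappa_mu_{m-1}. \tag{8}$$

*Step 1: the pulses alone.* First solve (8) on $[0,1/3)$ with $k_m$ in place of $\kappa_m$. Put $w_m=\prod_{j>m}\sin\theta_j$ and start from

$$u^\circ_0(0)=w,\qquad u^\circ_m(0)=(-1)^mw_m\cos\theta_m\quad(m\ge1).$$

This vector has unit $\ell^2$ norm, since $w_m^2\cos^2\theta_m=w_m^2-w_{m-1}^2$ and $w_m\to1$. Pulse $m$ acts only on coordinates $m-1$ and $m$. By induction, it rotates them from $(-1)^mw_m(-\sin\theta_m,\cos\theta_m)$ to $(0,(-1)^mw_m)$. Thus $u_m^\circ(t)=0$ for $t\ge t_{m+1}$.

*Step 2: adding the $\epsilon_m$.* On compact subintervals of $[0,1/3)$, both systems have norm-continuous, bounded, skew-symmetric generators on $\ell^2$. These differ by at most $2\epsilon$ in norm. Let $O^\circ(t)$ and $O(t)$ be the orthogonal propagators from time 0, and put $W=(O^\circ)^{-1}O$. Then $\|W'\|\le2\epsilon$. As $t\uparrow1/3$, $W(t)$ therefore converges in norm to an orthogonal operator $W_*$ with $\|W_*-I\|\le\epsilon$. The solution

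$$u(t)=O(t)W_*^{-1}u^\circ(0)=O^\circ(t)W(t)W_*^{-1}u^\circ(0)$$

has unit norm and satisfies $u_0(0)\ge w-\epsilon$. Moreover, $\|u(t)-u^\circ(t)\|\to0$, so every coordinate of $u(t)$ tends to zero.

Extend $u$ by zero to $[1/3,1]$. Its coordinates are continuous and satisfy (8) away from $1/3$. They consequently satisfy (8) everywhere and, by induction, are $C^\infty$. Write $g=u_0$.

*Step 3: a random effect that disappears.* By Lemma 1(b), there is a regular process $X$ with unit variance and the functions (4). Let $\xi=\sum_mu_m(0)U_m(0)$, a standard normal variable. The sequence $\operatorname{cov}\{U_m(t),\xi\}$ solves (8) and has $\ell^2$ norm at most 1. By Gronwall's inequality, bounded solutions are unique on intervals where the generator is bounded. This sequence therefore equals $u(t)$ on $[0,1/3)$. It vanishes at $1/3$ by continuity, and stays zero on $[1/3,2/3]$, where there are no pulses. Hence

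$$\operatorname{cov}\{X(t),\xi\}=g(t),\qquad t\le2/3.$$

The same argument for $X(1-t)$ gives a standard normal $\eta$ with $\operatorname{cov}\{X(t),\eta\}=g(1-t)$ for $t\ge1/3$.

*Step 4: changing the coupling.* Put $Y(t)=X(t)-g(t)\xi-g(1-t)\eta$. Then $Y$ restricted to $[0,2/3]$ is independent of $\xi$, and $Y$ restricted to $[1/3,1]$ is independent of $\eta$. Let $(\xi_r,\eta_r)$ be a standard bivariate normal pair with correlation $r$, independent of $Y$, and define

$$X_r(t)=Y(t)+g(t)\xi_r+g(1-t)\eta_r .$$

This process has a smooth covariance and has the law of $X$ on each of the two overlapping intervals. It is therefore regular, with the same $V_m$. The first inequality follows from

$$\rho_r(0,1)=\operatorname{cov}\{Y(0),Y(1)\}+rg(0)^2.$$

The second holds because $\eta_0$ is independent of $(Y,\xi_0)$.

If $k_m(t)$ is omitted, there are no pulses on $[0,2/3]$. Step 3 then shows that $\eta$ is independent of $X$ on this whole interval, while $\operatorname{cov}\{X(1),\eta\}=g(0)$. This proves the last assertion. ∎

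### A.3. Auxiliary results

Fix a finite $M$. A *unit solution started at $s$* is a continuous vector $(u_0,\ldots,u_M)$ that satisfies (8) for $m<M$, with $\sum_{m\le M}u_m^2\le1$ and $u_0(s)=1$. One example is $u_m(t)=\operatorname{cov}\{U_m(t),U_0(s)\}$. Another is $u_m(t)=O_M(t,s)_{m0}$ for $m<M$, with $u_M=0$. Define the tails

$$a_m=\Big(1-\sum_{j<m}u_j^2\Big)^{1/2},\qquad0\le m\le M+1.$$

In the first example, $a_M(t)^2=e_M(t,s)$. For any two unit solutions $u,v$, telescoping gives

$$\Big(\sum_{j<m}u_jv_j\Big)'=\kappa_m(u_mv_{m-1}+u_{m-1}v_m),\qquad1\le m\le M. \tag{9}$$

This is the analogue of the Green identity used to prove Carleman's criterion. For $m=1$, part (a) below is the angle bound of Mandelstam and Tamm (1945).

**Lemma 2.** *Let $u$ be a unit solution started at $s$, and let $m\le M$.*

*(a) With $\alpha_j=|\int_s^t\kappa_j|$, we have $a_m(t)\le\prod_{j\le m}\sin\min(\alpha_j,\pi/2)$.*

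*(b) Under (5), $a_m(t)^q\le2e^{2\lambda|t-s|}P_m(\lambda)$ for all $\lambda\ge0$.*

**Proof.** By (9), $(a_j^2)'=-2\kappa_ju_{j-1}u_j$, and by definition $u_j^2=a_j^2-a_{j+1}^2$. Thus $a_j$ is Lipschitz for $1\le j\le M$. For $x\ge y\ge z\ge0$,

$$y^2(x-z)^2-(x^2-y^2)(y^2-z^2)=(y^2-xz)^2\ge0 .$$

It follows that, almost everywhere,

$$|a_j'|\le\kappa_j(a_{j-1}^2-a_j^2)^{1/2},\qquad |a_j'|\le\kappa_j(a_{j-1}-a_{j+1}). \tag{10}$$

(a) Let $c$ exceed the maximum of $a_{j-1}$ between $s$ and $t$. By the first inequality in (10), the derivative of $\arcsin(a_j/c)$ is bounded by $\kappa_j$ in absolute value. Since $a_j(s)=0$, we get $a_j\le c\sin\min(\alpha_j,\pi/2)$ between $s$ and $t$. Let $c$ decrease to that maximum and use induction.

(b) We may assume $\lambda>0$. Let $h=|t-s|$ and $f_j(x)=a_j\{s\pm\min(x,h)\}^q$ for $x\ge0$, with the sign of $t-s$. The second inequality in (10), Hölder's inequality and $(a-b)^q\le a^q-b^q$ for $a\ge b\ge0$ give

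$$f_j(x)\le A_j\int_0^x(f_{j-1}-f_{j+1}).$$

The transforms $F_j=\int_0^\infty2\lambda e^{-2\lambda x}f_j(x)\,dx$ therefore satisfy $2\lambda F_j\le A_j(F_{j-1}-F_{j+1})$. Put $H_j=F_j+F_{j+1}$. Since $H_j\le2F_j$,

$$H_{j-1}-H_j\ge(\lambda/A_j)H_j .$$

Consequently $e^{-2\lambda h}a_m(t)^q\le F_m\le H_m\le H_0P_m(\lambda)\le2P_m(\lambda)$. ∎

**Lemma 3.** *Assume (5), and let $u,v$ be unit solutions with tails $a_m,b_m$. Suppose that $\sum_{m\le M}\lambda/A_m\ge1$, and put $Q=\{e^{3\lambda}P_M(\lambda)\}^{2/q}$. Then for some $1\le m\le M$,*

$$J_m:=\int_0^1\kappa_m(|u_mv_{m-1}|+|u_{m-1}v_m|)\le8eQ,\qquad \sup_ta_m(t)b_m(t)\le4e^2Q .$$

**Proof.** Write $z_m=\lambda/A_m$, and let $k$ be the largest index with $\sigma=\sum_{m=k}^Mz_m\ge1$. Then

$$P_k\le eP_M,\qquad P_{k-1}=(1+z_k)P_k\le2\sigma P_k.$$

Lemma 2(b) gives the second assertion for every $m\ge k$.

Let $y_m=|u_mv_{m-1}|+|u_{m-1}v_m|$. The Cauchy–Schwarz inequality yields $\sum_{m=k}^My_m\le a_kb_{k-1}+a_{k-1}b_k$. By Hölder's inequality and Lemma 2(b),

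$$\sum_{m=k}^Mz_mJ_m^q\le\lambda\int_0^1\Big(\sum_{m=k}^My_m\Big)^q\le2^{q+2}\lambda e^{4\lambda}P_kP_{k-1}\le\sigma\,2^q\,4e\,(e^{3\lambda}P_M)^2,$$

where the last step uses $2\lambda\le e^{2\lambda-1}$. Hence $J_m\le2(4e)^{1/q}Q\le8eQ$ for some $m\ge k$. ∎

### A.4. Technical proofs

The upper bounds use two consequences of (9). First, let two processes share $V_0,\ldots,V_M$. Take the covariance solution $u$ of the first, started at $s$, and the covariance solution $v$ of the second, started at $t$. For every $1\le m\le M$,

$$\rho(s,t)-\tilde\rho(s,t)=\int_s^t\kappa_m(u_mv_{m-1}+u_{m-1}v_m). \tag{11}$$

If $v$ is instead given by $O_M$, the same identity holds with $O_M(t,s)_{00}$ in place of $\tilde\rho(s,t)$.

Second, start both the covariance solution $u$ and the solution $v$ given by $O_M$ at $t$. By (7), $d_M(s,t)=2-2\sum_{j<M}u_j(s)v_j(s)$. Splitting this sum at $m$ gives

$$d_M(s,t)\le2\Big|\int_s^t\kappa_m(u_mv_{m-1}+u_{m-1}v_m)\Big|+2a_m(s)b_m(s). \tag{12}$$

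**Proof of Theorem 2.** *Upper bounds.* Let $M$ be finite, fix $\lambda\ge0$ and define $Q$ as in Lemma 3. If $\sum_{m\le M}\lambda/A_m\ge1$, that lemma and (11)–(12) give

$$\Delta_M^*\le8eQ\le22Q,\qquad d_M^*\le(16e+8e^2)Q\le103Q.$$

Otherwise $Q\ge e^{-2}$, and the same bounds follow from $\Delta_M^*\le2$ and $d_M^*\le4$. Now take the infimum over $\lambda$. For $M=\infty$, use $e_\infty^*\le e_M^*$, $\Delta_\infty^*\le\Delta_M^*$ and $\Psi_M\downarrow\Psi_\infty$.

*Lower bounds.* If $M=\infty$ and $\sum1/A_m=\infty$, then $\Psi_\infty=0$ and there is nothing to prove. Otherwise choose $\lambda\ge0$ with $\sum_{m\le M}(A_m+\lambda)^{-1}=x_q$, or take $\lambda=0$ if $\sum_{m\le M}1/A_m\le x_q$. For $m\le M$, set

$$\tau_m=\frac{e\pi^q}{A_m+\lambda},\qquad \theta_m=\tfrac12\min\{\pi,(A_m\tau_m)^{1/q}\}.$$

These $\tau_m$ sum to at most $1/4$. For $m>M$, take $\theta_m=\pi/2$ and positive $\tau_m$ with sum at most $1/12$. We can then place intervals of lengths $t_m-t_{m-1}=\tau_m$ as in Theorem 1. Choose pulses with integral $\theta_m$ and $\sup k_m<2\theta_m/\tau_m$. The inequality $\|f\|_p^q\le\|f\|_1^{q-1}\|f\|_\infty$ gives

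$$\|k_m+k_m(1-\cdot)\|_p^q<(2\theta_m)^q/\tau_m\le A_m,\qquad m\le M.$$

Thus (4) satisfies (5) when the $\epsilon_m$ are small enough.

Put $r_m=A_m/(A_m+\lambda)$. Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$,

$$\sin^q\theta_m\ge\min(1,er_m)\ge r_me^{1-r_m}.$$

Multiplying over $m\le M$ gives $w^q\ge e^{\lambda x_q}P_M(\lambda)$, which is positive and at least $\Psi_M(x_q)$. Apply Theorem 1 and let $\epsilon\downarrow0$. For $e_M^*$, note that the derivatives at $s=1/2$ are determined by the trajectory on $[0,2/3]$. ∎

**Proof of Corollary 1.** If $\sum1/A_m=\infty$, then $P_\infty(\lambda)=0$ for $\lambda>0$. Otherwise $-\log P_\infty(\lambda)$ is continuous and is $o(\lambda)$ as $\lambda\to\infty$, so $\Psi_\infty(x)>0$ for every $x>0$. This proves (a) and the case $\gamma>1$.

For $\gamma\le1$, bound the passage probability from below by requiring each of the $M$ waiting times to be at most $x/M$. For an upper bound, take $\lambda=M$. This gives

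$$\prod_{m\le M}(1-e^{-A_mx/M})\le\Psi_M(x)\le e^{Mx}\prod_{m\le M}(A_m/M).$$

Both sides are $\exp\{-(1-\gamma)M\log M+O(M)\}$. For $\gamma=1$, take $\lambda=bM$ and use $\log(1+z)\ge z/(1+z)$ to obtain

$$\limsup_M M^{-1}\log\Psi_M(x)\le bx-(b/A)\log(1+A/b).$$

The right side is negative for small $b>0$. ∎

**Proof of Theorem 3.** It suffices to prove the upper bounds for finite $M$. Lemma 2(a) gives $e_M^*\le\prod_{m\le M}S(2\nu_m)$.

For $\Delta_M^*$, let $k\le M$ be the largest index with $\nu_k<1$. If there is none, the bound is trivial. In (11), let $s<t$, and for $\tau\in[s,t]$ put $\alpha_j=\int_s^\tau\kappa_j$ and $\bar\alpha_j=\int_\tau^t\kappa_j$. Then $\alpha_j+\bar\alpha_j\le\pi\nu_j$. Since $\sin\min(x,\pi/2)$ is concave and nondecreasing,

$$\sin\min(\alpha_j,\pi/2)\,\sin\min(\bar\alpha_j,\pi/2)\le S(\nu_j).$$

Lemma 2(a) therefore gives

$$a_kb_{k-1}+a_{k-1}b_k\le(\alpha_k+\bar\alpha_k)\prod_{j<k}S(\nu_j).$$

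By (11), $\Delta_M^*\le\pi^2\nu_k^2\prod_{j<k}S(\nu_j)$, and $\nu_k^2\le S(\nu_k)$ completes the bound.

For $d_M^*$, let $k\le M$ be the largest index with $\nu_k<1/2$. If there is none, use $d_M^*\le4$. In (12) both solutions start at $t$. With $\alpha_k(\tau)=|\int_t^\tau\kappa_k|$, Lemma 2(a) bounds the integrand by $2\kappa_k\alpha_k\prod_{j<k}S(2\nu_j)$. The integral of $2\kappa_k\alpha_k$ between $s$ and $t$ is at most $\pi^2\nu_k^2\le\pi^2S(2\nu_k)/4$. Thus

$$d_M^*\le(\pi^2/2+2)\prod_{j\le M}S(2\nu_j)\le7\prod_{j\le M}S(2\nu_j).$$

For the lower bounds, we may assume that the relevant product is positive. Apply Theorem 1 with

$$\theta_m=(1-h2^{-m})\,\pi\min(\nu_m,1)/2\quad(m\le M),\qquad\theta_m=\pi/2\quad(m>M),$$

where $0<h<1$. For small $\epsilon_m$ we have $N_m\le\nu_m$ for $m\le M$. Concavity of the sine gives $w^2\ge(1-h)^2\prod_{m\le M}S(\nu_m)$. Letting $h,\epsilon\downarrow0$ proves the bound for $\Delta_M^*$. For $e_M^*$, use the last assertion of Theorem 1, with $2\nu_m$ in place of $\nu_m$ in the definition of $\theta_m$.

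The criteria for $M=\infty$ follow because $1-S(x)=\sin^2\{\pi(1-x)_+/2\}$ lies between constant multiples of $(1-x)_+^2$. ∎

**Proof of Proposition 1.** Suppose both conditional variances are positive. On each side of $\tau$, split $X$ into its regression on $(U_m(\tau))_{m\ge0}$ and a residual process. Keep the law of each residual process and their independence of these regressors. Couple the two residual processes by identifying their standardized values at $s$ and $t$ up to a sign, and taking the orthogonal remainders to be independent. All derivatives of the residuals vanish at $\tau$, so both signs give regular processes with the original $V_m$. Their covariances differ at $(s,t)$.

Conversely, suppose no such process exists. By (6), the average of two covariances with the given $V_m$ has the same $V_m$. Let $c$ and $\tilde c$ be their sequences $(\operatorname{cov}\{U_m(\tau),U_0(t)\})_{m\ge0}$. Since $e_\infty(\tau,t)=1-\|c\|^2$, the corresponding error for the average is

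$$\tfrac12\{e_\infty(\tau,t)+\tilde e_\infty(\tau,t)\}+\tfrac14\|c-\tilde c\|^2 . \tag{13}$$

Hence, for each $\tau$, either every process with these $V_m$ has $e_\infty(\tau,\cdot)=0$ on $[0,\tau]$, or every one has $e_\infty(\tau,\cdot)=0$ on $[\tau,1]$. By (13), all processes are then the same linear function of $(U_m(\tau))$ on that side, and so their covariances agree there.

Let $\tau_*$ be the supremum of the times of the first kind, which include 0. By continuity, the covariances agree on $[0,\tau_*]^2$ and on $[\tau_*,1]^2$. On one side of $\tau_*$ the process is a common linear function of $(U_m(\tau_*))$, and the covariances of these variables with the other side also agree. The covariances thus agree on $[0,1]^2$. ∎

**Proof of Corollary 2.** (a) A Gaussian process whose covariance equals $G$ on the band is infinitely differentiable in mean square on every short interval, and hence on $[0,1]$. It is regular and has the same $V_m$. Corollary 1 or Theorem 3 shows that its covariance is $G$.

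Let nonnegative definite kernels $G_n$ converge to $G$ uniformly on the band. They are eventually uniformly bounded. Every cluster point in the topology of pointwise convergence is nonnegative definite and equals $G$ on the band, so $G_n\to G$ pointwise. The convergence is uniform because

$$|G_n(s,t)-G_n(s',t)|^2\le G_n(t,t)\{G_n(s,s)-2G_n(s,s')+G_n(s',s')\},$$

and for $|s-s'|<\delta$ the right side involves only values on the band.

(b) Take $X_1$ and $X_{-1}$ from the proof of Theorem 2, with $\epsilon$ so small that $2(w-\epsilon)^2\ge w^2$. Their covariances at $(0,1)$ differ by at least $2c_0$. Every window of length at most $1/3$ lies in $[0,2/3]$ or in $[1/3,1]$, so the data have the same law under both processes. The two events that $\hat G(0,1)$ is at distance less than $c_0$ from the respective true value are disjoint. One of them therefore has probability at most $1/2$. ∎
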